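\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Learning without a Safety Margin:\\ Which Constraints Can Be Met Exactly, and at What Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PAC guarantees for an unknown Constrained Markov Decision Process (CMDP) typically either tolerate a small violation or deteriorate with the safety margin. We characterize the systems of constraints that need neither concession. Exact feasibility is learnable, uniformly over all problems that offer given cost vectors at each state, if and only if one componentwise smallest cost vector is available at every state. Under this condition we give an online algorithm that, with high probability, is feasible in every episode and $\epsilon$-optimal in all but $\tilde O(|S||A|H^2/\epsilon^2+|S|^2|A|H^2/\epsilon)$ episodes. The leading term is the minimax rate of unconstrained learning, and the bound depends on neither the number of constraints nor their budgets. With a generative model queried non-adaptively, $N$ constraints instead cost a factor of at least order $\min\{N,|S|\}$. This is tight up to logarithms for $N\ge|S|$.
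\end{abstract}

\section{Introduction}

A transmitter that is about to exceed its power allowance can fall silent. A power grid whose frequency has drifted has no such option. Both requirements are modeled by Constrained Markov Decision Processes (CMDPs) \cite{altman}, and general learning guarantees do not distinguish between them.

HasanzadeZonuzy, Bura, Kalathil and Shakkottai \cite{source} study CMDPs with horizon $H$, known costs, an unknown kernel and $N$ constraints. Their Optimistic-GMBL uses $\tilde O(|S|^2|A|H^3/\epsilon^2)$ samples of a generative model, and their Online-CRL has $\tilde O(|S|^2|A|H^2/\epsilon^2)$ bad episodes. Both bounds are logarithmic in $N$, and both allow every constraint to be exceeded by $\epsilon$. Their experiments separate \emph{action frequency} constraints from \emph{state occupancy} constraints, whereas their theorems treat the two alike. This suggests a question: which systems of constraints actually need the allowance $\epsilon$, and what does it cost to remove it for the others?

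We say that the costs have a \emph{floor} if one cost vector is componentwise below all others and is offered by some action at every state. Budgets on transmissions over any number of links have a floor, namely silence. A penalty for occupying a bad state has none.

\paragraph{Main Contributions:} We show that the floor decides the question.\vspace{0.05in}\\
(i) Without a floor, no finite number of samples guarantees exact feasibility and near-optimality over the problems that offer the same cost vectors (Theorem~\ref{thm:nofloor}).\vspace{0.05in}\\
(ii) With a floor, a randomized stopping rule makes optimistic planning exactly feasible with $\tilde O(|S|^2|A|H^3/\epsilon^2)$ uniformly allocated samples (Theorem~\ref{thm:gen}). Every non-adaptive method needs $\Omega(\min\{N,|S|\}|S||A|H^3/\epsilon^2)$ samples (Theorem~\ref{thm:lower}). For such methods, the logarithmic dependence on $N$ does not survive exact feasibility.\vspace{0.05in}\\
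(iii) With a floor, an online learner can be feasible in \emph{every} episode and have only $\tilde O(|S||A|H^2/\epsilon^2+|S|^2|A|H^2/\epsilon)$ episodes that are not $\epsilon$-optimal (Theorem~\ref{thm:online}). This holds for every $N$ and all budgets, including zero. For $\epsilon\le1/|S|$ it saves a factor $|S|$ over \cite{source} and has the order of the unconstrained lower bound \cite{ucfh}, up to logarithms.

\paragraph{Related Work:}
Existing bounds for exact feasibility involve the Slater margin $\zeta$. For one constraint and effective horizon $H$, Vaswani, Yang and Szepesv\'ari \cite{vaswani} obtain the minimax rate $\tilde\Theta(|S||A|H^5/(\epsilon^2\zeta^2))$ with a generative model. An extension to $N$ constraints has a further factor $N^3$ \cite{multi}. Liu, Li and Yang \cite{lly} return a feasible policy after $\tilde O(|S||A|H^5/(\epsilon^2\zeta^2))$ episodes, for one constraint and time-dependent kernels. The algorithms of \cite{optpess,dope,stradi} are feasible in every episode, and their regret scales with the inverse margin of a known safe policy. When the floor is zero, $\zeta$ is the smallest budget, so one small budget makes all these bounds arbitrarily large.

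A parallel line of work serves many rewards from one dataset. Wang \cite{wang} finds a factor $\min\{|S|,\log N\}$ for $N$ rewards. Our lower bound uses a rare-exit construction of the kind used there and in \cite{azar}.

Closest to our assumption is the null action in bandits with knapsacks \cite{bwk} and in the episodic extension of Brantley et al.\ \cite{brantley}. They control consumption summed over episodes, with a regret bound inversely proportional to the smallest budget. Their null action skips an episode. Ours can be taken in the middle of one, and we use this to remove the dependence on the budgets.

We borrow several tools. The H\"older step in Lemma~\ref{lem:breaker} is the probability preservation property of R\'enyi divergence \cite{mironov}. The online algorithm uses inverse-count exploration \cite{menard}, dual prices as in online allocation \cite{blm}, a version of the Prod update \cite{prod}, and models chosen in the manner of defensive forecasting \cite{vovk}. To our knowledge, the characterization, the two stopping rules and the resulting bounds are new.

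\section{Notation and Problem Formulation}

\paragraph{Notation and Setup:}
We use the model of \cite{source}. The sets $S$ and $A$ are finite, episodes have steps $h=0,\dots,H-1$ and start at $s_0$, and the kernel $P$ does not depend on $h$. We write $x=(s,a)$ and $D=|S||A|$. A policy may be randomized and may depend on the history of its episode. Its expected total reward is $V^\pi$, and its vector of expected total costs is $C^\pi$. It is \emph{feasible} if $C^\pi\le\bar C$. Vector inequalities are componentwise, and $\ip{\cdot}{\cdot}$ sums over all indices.

\begin{assumption}\label{a:basic}
The rewards $r(x)\in[0,1]$, costs $c(x)\in[0,1]^N$ and budgets $\bar C$ are known, and a feasible policy exists.
\end{assumption}

The best feasible value $V^*$ is attained by a Markov policy $\pi^*$ \cite{altman}.

\begin{assumption}[Floor]\label{a:floor}
There is a vector $\underline c$ such that $c(x)\ge\underline c$ for all $x$, and every state has an action of cost $\underline c$.
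\end{assumption}

Except in Section~\ref{sec:nofloor} both assumptions are in force. Subtracting $\underline c$ from the costs and $H\underline c$ from the budgets, we take $\underline c=0$ and $\bar C\ge0$. To \emph{stop} means to play zero-cost actions for the rest of the episode. Earlier steps are \emph{live}, and $\xi(x)$ is the number of live visits to $x$. Thus $V^\pi\ge\ip r{\E\xi}$, and $\pi$ is feasible whenever $\E\xi$ lies below a point of the convex set
\[
\cK=\Big\{u\in[0,H]^{S\times A}:\ \textstyle\sum_xu(x)c(x)\le\bar C\Big\}.
\]

A \emph{plan} consists of kernels $Q_h$ and a Markov policy $\pi$ on $A\cup\{\text{stop}\}$. Expectation under these kernels is $\tE$. Under the plan, $\mu_h(s)$ is the probability of arriving at $s$ at step $h$ without having stopped. We put $\mu_h(s,a)=\mu_h(s)\pi_h(a|s)$ and $w=\sum_h\mu_h$.

Given counts $n(x)$, an empirical kernel $\widehat P$ and $L>0$, the \emph{confidence box} contains the kernels $Q$ with
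\begin{equation}\label{eq:box}
\Big|\sqrt{Q(y|x)}-\sqrt{\widehat P(y|x)}\Big|\le\sqrt{L/n(x)}\qquad\text{for all $y$ and all $x$ with }n(x)>0 .
\end{equation}
For an intersection $\cM$ of such boxes, a plan is \emph{admissible} if all $Q_h\in\cM$ and $w\in\cK$. Since \eqref{eq:box} confines each entry to an interval, a linear function of $w$ is maximized over admissible plans by the extended linear program (ELP) of \cite{efroni,source}.

\paragraph{Exact Constrained-RL Problem:}
We remove the allowance on the constraints from the criterion of \cite{source}.

\begin{definition}
An algorithm is $(\epsilon,\delta)$-exact if, with probability at least $1-\delta$, its output satisfies $C^\pi\le\bar C$ and $V^\pi\ge V^*-\epsilon$.
\end{definition}

In our results, $O$ and $\Omega$ hide absolute constants. The notation $\tilde O$ also hides powers of $\log(DH/(\epsilon\delta))$, and nothing that depends on $N$, $c$ or $\bar C$.

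\section{Sample Complexity of Exact Learning with a Generative Model}

An optimistic plan is feasible in its own model. We make it feasible in the true model by stopping it at random, so that no pair is used more often than planned. Given a plan, radii $b(x)>0$, $q\ge2$ and $\sigma\in(0,1)$, define
\[
\theta_h(x,y)=e^{-9|S|qb(x)^2}\times
\begin{cases}
1,&Q_h(y|x)\ge9q^2b(x)^2,\\[2pt]
\dfrac{Q_h(y|x)}{Q_h(y|x)+7qb(x)^2},&\text{otherwise.}
\end{cases}
\]
The \emph{breaker} of the plan follows $\pi$. On arriving at $s_h$, for $1\le h\le H-1$, it \emph{trips} (is forced to stop) with probability $1-\theta_{h-1}(x_{h-1},s_h)$. It also trips if $\mu_h(s_h)<\sigma$. The \emph{throttled breaker} runs the breaker with probability $\sigma^{1/q}$ and otherwise stops at once. Our algorithms use $b(x)=2\sqrt{L/n^+(x)}$, where $n^+=\max\{n,1\}$.

\begin{algorithm}[ht]
\caption{Breaker-GMBL}\label{alg:gen}
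\begin{algorithmic}[1]
\STATE Set $\kappa=\frac{\epsilon}{3H}$, $\sigma=\big(\frac{\kappa}{|S|H}\big)^2$, $q=\frac{\ln(1/\sigma)}{\kappa}$ and $L=\ln\frac{2|S|D}{\delta}$.
\STATE Sample each pair $n=\lceil128|S|HqL/\kappa\rceil$ times and form the box \eqref{eq:box}.
\STATE Use the ELP to maximize $\ip rw$ over admissible plans that never stop.
\STATE Output the throttled breaker of this plan.
\end{algorithmic}
\end{algorithm}

\subsection{PAC Analysis of Breaker-GMBL}

\begin{theorem}\label{thm:gen}
For $\epsilon\in(0,H]$ and $\delta\in(0,1)$, Algorithm~\ref{alg:gen} is $(\epsilon,\delta)$-exact. Its number of samples is
\[
O\Big(\frac{|S|^2|A|H^3}{\epsilon^2}\ln\frac{3|S|H^2}{\epsilon}\,\ln\frac{2|S|^2|A|}{\delta}\Big).
\]
\end{theorem}

Call an algorithm \emph{non-adaptive} if it chooses the number of queries to each pair before seeing any sample. For $N\ge|S|$, Theorem~\ref{thm:gen} is optimal in this class up to logarithms.

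\begin{theorem}\label{thm:lower}
Let $|S|,H\ge8$, $|A|,N\ge2$ and $\epsilon\le H/2560$. A non-adaptive algorithm that is $(\epsilon,1/10)$-exact on all CMDPs with a floor needs $\Omega(\min\{N,|S|\}\,|S||A|H^3/\epsilon^2)$ samples.
\end{theorem}

The upper bound rests on two lemmas. All proofs are given in full in Section~\ref{sec:app}.

\begin{lemma}\label{lem:box}
For fixed $x,y,n$, the true value $P(y|x)$ violates the condition \eqref{eq:box} formed from the first $n$ samples of $x$ with probability at most $2e^{-L}$.
\end{lemma}

\begin{lemma}\label{lem:breaker}
Suppose $|\sqrt{P(y|x)}-\sqrt{Q_h(y|x)}|\le b(x)$ for all $h,x,y$, and run the unthrottled breaker under $P$.
\begin{enumerate}
\item[(a)] A live visit to $x$ at step $h$ has probability at most $\sigma^{-1/q}\mu_h(x)$. For the throttled breaker it has probability at most $\mu_h(x)$.
\item[(b)] The probability $\tau$ of tripping satisfies
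\[
\tau\le|S|H\sqrt\sigma+2\,\E\min\Big\{1,\ 16|S|q\textstyle\sum_x\xi(x)b(x)^2\Big\}.
\]
\item[(c)] Restricted to the event of no trip, the law of the live trajectory has a density $W$ with respect to the plan, with $\tE W=1-\tau$ and $\tE W^2\le1$. Hence, for every function $F$ of the trajectory,
\begin{equation}\label{eq:chi}
|\tE[WF]-\tE F|\le\sqrt{2\tau\,\tE F^2}.
\end{equation}
\end{enumerate}
\end{lemma}

\noindent\textbf{\emph{Proof Sketch of Theorem~\ref{thm:gen}:}} Part (a) puts the true occupancy below the planned one, which settles all constraints at once. It also means that the only reward lost is that of the missing probability mass, and part (b) bounds this mass by $\epsilon/H$.\hfill$\Box$

\section{Sample Complexity of Exact Online Learning}

The online algorithm, Breaker-CRL, consists of independent \emph{trials}. A trial first explores, using breakers to remain feasible. It then keeps a \emph{stock} of permitted visits for each pair. In each round it adds a vector from $\cK$ to the stocks and charges each visit a price inversely proportional to the stock. Finally, it converts the resulting trajectories into one feasible policy.

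For $\epsilon\in(0,1]$, let $T$ be the least positive integer with
\[
T\ge12000\,L^3DH^2\Big(\frac1{\epsilon^2}+\frac{|S|}{\epsilon}\Big),\qquad\text{where }L=\Big\lceil4\ln\frac{8DHT}{\delta}\Big\rceil .
\]
Set
\[
q=L,\quad\sigma=e^{-L},\quad\beta=64|S|L^2,\quad n_0=\beta H,\quad\alpha=\frac{32H^2L^2}{\epsilon},\quad\eta=\frac{\epsilon}{2H^2}.
\]
Then $\sigma^{1/q}=1/e$, $16|S|qb(x)^2=\beta/n^+(x)$ and $|S|H\sqrt\sigma\le T^{-2}$. As in \cite{source}, the next state is observed after each of the $H$ actions. Only live steps are recorded.

\paragraph{Planning at given prices:}
Exploration produces counts $n$, a set $\cM$ and the known pairs $X=\{x:n(x)\ge n_0\}$. Given prices $p(x)\ge0$ and $Q\in\cM$, we maximize $\ip{r-p}w$ over admissible plans that have $Q_h=Q$ and use only pairs in $X$. This linear program is feasible, since a plan may stop at once. Let $\lambda\ge0$ be optimal multipliers of the budgets. Put $p'=p+\lambda\cdot c$, $v_H=0$ and
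\begin{equation}\label{eq:bellman}
v_h(s)=\max\Big\{0,\ \max_{a:(s,a)\in X}(r-p'+Qv_{h+1})(s,a)\Big\},
\end{equation}
where $0$ corresponds to stopping. By complementary slackness, we may take an optimal policy that uses only maximizers of \eqref{eq:bellman} at every state. Let $\tilde v$ be its value function for the live reward $r-p$ under $Q$. By $p\le p'$ and strong duality,
\begin{equation}\label{eq:dual}
0\le v\le\tilde v\le H,\qquad\tilde v_0(s_0)=v_0(s_0)+\lambda\cdot\bar C .
\end{equation}

\paragraph{Choice of models:}
Given weights $\rho_h(x)\in[0,1]$ for $x\in X$, define
\[
\Gamma(Q)(x,y)=\sum_h\big[\rho_h(x)v_{h+1}(y)-\mu_h(x)\tilde v_{h+1}(y)\big],
\]
where $v,\tilde v,\mu$ are computed from $(p,Q)$, and put $\Gamma=0$ off $X$. Run projected online gradient ascent on $\cM$, with gradient $\Gamma(Q^j)$ at the iterate $Q^j$. The gradients have Euclidean norm at most $H^2\sqrt{|S|D}$, and $\cM$ has diameter at most $\sqrt{2D}$. With a tuned step size, the regret after $J$ steps is at most the product of these two numbers times $\sqrt J$, for any sequence of gradients \cite{zinkevich}. So $J=\lceil2|S|D^2H^4/\epsilon^2\rceil$ steps, which use no samples, give
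\begin{equation}\label{eq:forecast}
\frac1J\sum_{j=1}^J\ip{\Gamma(Q^j)}{P'-Q^j}\le\epsilon\qquad\text{for all }P'\in\cM .
\end{equation}

\paragraph{Thinning:}
Suppose that policies $\pi_1,\dots,\pi_T$ produced live counts $\xi_1,\dots,\xi_T$. Put
\[
\hat f(x,k)=\frac{|\{t:\xi_t(x)\ge k\}|}{T},\qquad
\vartheta(x,k)=\frac{\hat f(x,k)}{\big(\hat f(x,k)^{1/2}+(L/T)^{1/2}\big)^2}.
\]
The \emph{thinned mixture} draws $t\le T$ and a single $U\in(0,1)$ uniformly, and follows $\pi_t$. If it is about to make its $k$th live visit to $x$ and $U>\vartheta(x,k)$, it stops instead.

\begin{algorithm}[ht]
\caption{One trial of Breaker-CRL}\label{alg:online}
\begin{algorithmic}[1]
\STATE \emph{Exploration.} In each of $T$ episodes, let $\cM$ be the intersection of all boxes formed so far, and run the throttled breaker of an admissible plan maximizing $\sum_xw(x)/(n(x)+n_0)$. Update $n$ and $\cM$ a last time and freeze them.
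\STATE \emph{Reserve.} Run each of these $T$ policies ten more times. For each $x\in X$, put the next states observed after $x$ in a queue, in order.
\STATE \emph{Pricing.} Set $I_1(x)=\alpha/(2H)$ for all $x$, and $\rho_{1,h}(x)=e^{-L}$ for $x\in X$.
\FOR{$t=1,\dots,T$}
\STATE Set $p_t(x)=\alpha/I_t(x)$, and let $u_t$ maximize $\ip{p_t}u$ over $\cK$.
\IF{$\ip{p_t}{u_t}>H$}
\STATE (\emph{Idle round.}) Scale $u_t$ so that $\ip{p_t}{u_t}=H$. Let $\pi_t$ stop at once, $\xi_t=0$ and $\rho_{t+1}=\rho_t$.
\ELSE
\STATE Compute $Q^1,\dots,Q^J$ satisfying \eqref{eq:forecast} for $(p_t,\rho_t)$, with their plans and functions $v^j$.
\STATE Let $\pi_t$ run the unthrottled breaker of a uniformly chosen plan. It also trips on arrival at a state if the prices paid so far exceed $3HL$.
\STATE In each episode, run $\pi_t$ with probability $1/e$ and otherwise stop at once, until $\pi_t$ has been run. Let $\xi_t$ be the live counts of that run.
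\STATE For each $x\in X$, take $\mathrm{Binomial}(H,\frac{n(x)}{HT})$ new entries $y$ from its queue. For all $h$, set
\[
z_{t,h}(x)=\frac\eta J\sum_y\sum_j\big[v^j_{h+1}(y)-Q^jv^j_{h+1}(x)\big],\quad
\rho_{t+1,h}(x)=\min\{1,\rho_{t,h}(x)(1+z_{t,h}(x))\}.
\]
\ENDIF
\STATE $I_{t+1}=I_t+u_t-\xi_t$.
\ENDFOR
\STATE Output the thinned mixture of $\pi_1,\dots,\pi_T$.
\end{algorithmic}
\end{algorithm}

A trial \emph{aborts} if $\cM$ becomes empty, a queue runs out, or pricing needs more than $30T$ episodes. It then outputs the policy that stops at once. Breaker-CRL performs $\lceil\log_2(2/\delta)\rceil$ trials and evaluates each output for $T$ episodes. It plays the empirically best one from then on.

\subsection{PAC Analysis of Breaker-CRL}

\begin{theorem}\label{thm:online}
Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and run Breaker-CRL with $\epsilon$ divided by a suitable absolute constant. With probability at least $1-\delta$, the policy of every episode is feasible, and it has value at least $V^*-\epsilon$ in all but the first
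\[
\tilde O\Big(\frac{|S||A|H^2}{\epsilon^2}+\frac{|S|^2|A|H^2}{\epsilon}\Big)
\]
episodes.
\end{theorem}

A generative model simulates an episode with $H$ queries, which gives the following.

\begin{corollary}
With adaptive queries, $(\epsilon,\delta)$-exact learning takes $\tilde O(|S||A|H^3/\epsilon^2)$ samples when $\epsilon\le1/|S|$.
\end{corollary}

By Theorem~\ref{thm:lower}, adaptivity therefore saves a factor $\min\{N,|S|\}$, up to logarithms.

Four lemmas lead to Theorem~\ref{thm:online}. Let $\mathcal E$ be the event that $P$ lies in all boxes of the trial. The first lemma says that exploration covers every admissible plan.

\begin{lemma}\label{lem:cover}
Let $\gamma$ be the maximum of $\sum_xw(x)/(n(x)+n_0)$ over the admissible plans after exploration. With probability at least $\Prob(\mathcal E)-0.1$, the event $\mathcal E$ holds and
\begin{equation}\label{eq:gamma}
\beta\gamma\le\epsilon/H^2,\qquad L\gamma\le\epsilon^2/H^2 .
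\end{equation}
\end{lemma}

For each $x$, draw in advance an infinite i.i.d.\ sequence from $P(\cdot|x)$, and let the live transitions of the reserve phase be read from these sequences. This does not change the law of the trial. In the \emph{ideal} pricing phase, the queues are the entire sequences and the number of episodes is not limited. It agrees with the real phase unless the trial aborts. The remaining lemmas concern the ideal phase. The expectation $\E_t$ conditions on exploration and on the rounds before $t$.

\begin{lemma}\label{lem:stock}
On every sample path, $\sum_t\xi_t\le\sum_tu_t$ and $\sum_t\ip{p_t}{u_t-\xi_t}\le2\epsilon T$.
\end{lemma}

\begin{lemma}\label{lem:reward}
Conditionally on any outcome of exploration satisfying $\mathcal E$ and \eqref{eq:gamma}, we have $\E\frac1T\sum_t\ip r{\xi_t}\ge V^*-O(\epsilon)$.
\end{lemma}

\begin{lemma}\label{lem:thin}
Conditionally on exploration, with probability at least $1-DH(T+1)e^{-L}$, the thinned mixture has expected live counts at most $\frac1T\sum_t\xi_t$ and value at least $\frac1T\sum_t\E_t\ip r{\xi_t}-4H\sqrt{DL/T}$.
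\end{lemma}

\noindent\textbf{\emph{Proof Sketch of Theorem~\ref{thm:online}:}} Breakers keep the learning episodes feasible. A plan that may stop never expects to pay more than $H$, however high the prices are, so the size of the budgets plays no role. Condition \eqref{eq:forecast} and the update of $\rho$ control the first-order model error on average over the rounds. The stocks keep the realized counts within budget, and thinning transfers this to expected counts.\hfill$\Box$

\section{Constraints without a Floor}\label{sec:nofloor}

The \emph{menu} of a state $s$ is the set $\{c(s,a):a\in A\}$. Whether there is a floor depends only on the menus. The next result is a converse to Theorems~\ref{thm:gen} and~\ref{thm:online}.

\begin{theorem}\label{thm:nofloor}
Let $|S|,H\ge2$, and suppose that $c$ has no floor. There are costs with the same menus and at most one more action, together with $r$, $\bar C$ and $s_0$, with the following property. No algorithm making a bounded number of adaptive queries is $(1/4,1/4)$-exact on all kernels for which the problem is feasible.
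\end{theorem}

This separates the two experimental classes of \cite{source}. Their budget on moves to the right has a floor, as does any collection of action budgets that leaves one action free. Their bad state is charged whichever action is taken, so it has no floor. Action budgets that charge each action to its own resource also have no floor, when there are at least two actions.

\section{Conclusion}

Exact feasibility without a margin is learnable precisely for the menus that have a floor. In that case, any number of budgets can be respected throughout learning at the unconstrained leading-order cost, and adaptive sampling is necessary for this. We have not determined whether the term $|S|^2|A|H^2/\epsilon$ in Theorem~\ref{thm:online} is needed, or whether Theorem~\ref{thm:lower} is tight for $N\ll|S|$.

\section{Broader Impact}

The floor condition can be checked from the cost table before any data are collected. The guarantees require that table to be correct, and they concern expected costs, so an individual episode can still exceed a budget. Our policies also use memory within an episode, and the constants have not been optimized for practical use.

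\section{Technical Appendix}\label{sec:app}

\subsection{Detailed Proofs for the Generative Model}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
This is the classical square-root bound for the binomial distribution. By Chernoff's inequality, the tail beyond $a$ of an empirical frequency with mean $p$ has probability at most $e^{-n\,\mathrm{kl}(a,p)}$. Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$. Apply this to both tails.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:breaker}]
Fix $h,x$ and abbreviate $P_y,Q_y,b$. Let $\theta^0_y$ be $\theta_h(x,y)$ without its exponential factor. Ratios with $Q_y=0$ are read as zero, since then $\theta^0_y=0$. The hypothesis gives $|P_y-Q_y|\le b(2\sqrt{Q_y}+b)$. We claim that
\begin{equation}\label{eq:local}
Q_y(\theta^0_yP_y/Q_y)^q\le Q_y+q(P_y-Q_y)+9q^2b^2 .
\end{equation}
If $Q_y\ge9q^2b^2$, then $u=P_y/Q_y-1$ satisfies $|u|\le3b/\sqrt{Q_y}\le1/q$. The claim follows from $(1+u)^q\le e^{qu}\le1+qu+q^2u^2$. Otherwise $|P_y-Q_y|\le7qb^2$, so $\theta^0_yP_y\le Q_y$. The left side of \eqref{eq:local} is then at most $Q_y$, and the right side is at least $Q_y$.

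Put $\ell_h(x,y)=\theta_h(x,y)P_y/Q_y$. Summing \eqref{eq:local} over $y$ gives
\[
\sum_yQ_y\,\ell_h(x,y)^q\le e^{-9|S|q^2b^2}(1+9|S|q^2b^2)\le1 .
\]
Let $W_h$ be the product of $\ell_j(x_j,s_{j+1})$ over the live steps $j<h$. Then $\tE W_h^q\le1$. By H\"older's inequality, the probability of arriving live at $(h,s)$ and surviving the coin $\theta_{h-1}$ is at most
\begin{equation}\label{eq:holder}
\tE\big[W_h\mathbf 1\{\text{arrival at }(h,s)\}\big]\le\mu_h(s)^{1-1/q}.
\end{equation}

(a) The breaker acts at $(h,s)$ only if $\mu_h(s)\ge\sigma$. In that case \eqref{eq:holder} is at most $\sigma^{-1/q}\mu_h(s)$. Multiply by $\pi_h(a|s)$.

(b) By \eqref{eq:holder}, states with $\mu_h(s)<\sigma$ contribute at most $|S|H\sqrt\sigma$. For every $y$ we have $P_y(1-\theta^0_y)\le7qb^2$. Hence the coin after a live visit to $x$ trips with conditional probability at most $16|S|qb(x)^2$. Let $Z_h$ be the sum of these bounds over live steps up to and including $h$, and let $Z$ be its final value. Trips after a step with $Z_h\le1$ have total probability at most $\E\min\{1,Z\}$. The others have probability at most $\Prob(Z>1)\le\E\min\{1,Z\}$.

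(c) The density $W$ is $W_{H-1}$ times the indicator that no state with $\mu_h(s)<\sigma$ is reached live. Its mean is $1-\tau$, and $\tE W^2\le1$ because $q\ge2$. Thus $\tE(W-1)^2\le2\tau$, and \eqref{eq:chi} follows by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
By Lemma~\ref{lem:box}, $P$ lies in the box with probability at least $1-\delta$. Then $(\pi^*,P)$ is admissible, so the chosen plan has $\ip rw\ge V^*$. Lemma~\ref{lem:breaker}(a) shows that the true live occupancy $\nu_h$ of the output is at most $\mu_h$. The output is therefore feasible.

By part (b), it stops with probability at most
\[
(1-\sigma^{1/q})+|S|H\sqrt\sigma+128|S|HqL/n\le3\kappa .
\]
Since $\mu_h$ has mass one and $\mu_h-\nu_h\ge0$, we get $\ip r{\mu_h-\nu_h}\le3\kappa$. Summing over $h$ bounds the loss by $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k$ be the largest even integer at most $\min\{N,|S|/2\}$, and put $\Delta=1280\epsilon/H\le1/2$. The states are $s_0$, an absorbing goal, an absorbing sink, $k$ gates, and at least $|S|/8$ hubs. The reward is $1$ at the goal and $0$ elsewhere. At gate $i$, one action leads to the goal and costs $1$ in constraint $i$. The other actions there lead to the sink. All remaining costs are zero, so there is a floor.

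The kernel is indexed by a hub pair $x^\circ$ and signs $\omega\in\{\pm1\}^k$ with $\omega_{2l}=-\omega_{2l-1}$. From $s_0$ the process moves to the hub of $x^\circ$. The pair $x^\circ$ stays there with probability $1-1/H$ and moves to gate $i$ with probability $(1+\omega_i\Delta)/(kH)$. All other hub pairs lead to the sink.

Fix $x^\circ$. Any policy passes gate $i$ at step $h\ge2$ with probability $(1+\omega_i\Delta)z_{i,h}/k$, where $z_{i,h}$ does not depend on $\omega$ and
\[
0\le z_{i,h}\le f_h:=(1-1/H)^{h-2}/H .
\]
Every such array is attainable, and passing at step $h$ earns $H-1-h$. Put $z_i=\sum_hz_{i,h}$. Let $\phi(z)$ be the largest value of $\sum_hz_{i,h}(H-1-h)$ subject to $z_i=z$. With $B=\frac12\sum_{2\le h\le H/2}f_h\ge1/16$, the function $\phi$ has slope at least $H/4$ on $[0,2B]$.

Take $\bar C_i=B/k$. Feasibility means $z_i\le B/(1+\omega_i\Delta)$ for all $i$, and then
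\[
V^*-V^\pi\ge\sum_i\frac{1+\omega_i\Delta}{k}\Big[\phi\Big(\frac B{1+\omega_i\Delta}\Big)-\phi(z_i)\Big],
\]
with all terms nonnegative. Guess $\omega_i=-1$ exactly when $z_i\ge B$. A feasible policy errs only where $\omega_i=-1$, and each error loses at least $H\Delta/(64k)$. A feasible $\epsilon$-optimal policy thus makes at most $k/20$ errors. Under uniform signs, the algorithm misses an expected fraction at most $1/10+1/10$ of the $k/2$ independent signs.

Flipping one independent sign changes the law of a sample of $x^\circ$ by relative entropy
\[
\frac{2\Delta}{kH}\ln\frac{1+\Delta}{1-\Delta}\le\frac{8\Delta^2}{kH}.
\]
Let $\bar n$ be the expected number of queries to $x^\circ$. By Pinsker's inequality, each sign is missed with probability at least $\frac12(1-\sqrt{4\bar n\Delta^2/(kH)})$. Hence $\bar n\ge0.09\,kH/\Delta^2$. A non-adaptive allocation does not depend on $x^\circ$, so this holds for each of the at least $D/8$ hub pairs.
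\end{proof}

\subsection{Detailed Proof of Theorem~\ref{thm:online}}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
In this proof, $n_k$, $\xi_k$ and $\gamma_k$ denote the initial counts, live visits and ELP value of exploration episode $k$. The confidence sets shrink and the counts grow, so $\gamma\le\gamma_k$. Put
\[
Y_k=\sum_x\min\{1,\xi_k(x)/n_k^+(x)\}.
\]
Since $\min\{1,z\}\le2\ln(1+z)$, telescoping gives $\sum_kY_k\le D(1+2\ln(HT))\le DL$.

Suppose $P$ lies in the confidence set of episode $k$. The function $G=\sum_x\xi_k(x)/(n_k(x)+n_0)$ satisfies $\tE G=\gamma_k$, $G\le1/\beta$ and $G\le Y_k$. By \eqref{eq:chi},
\[
\gamma_k\le\tE[WG]+\sqrt{2\tau\gamma_k/\beta},\qquad\text{so}\qquad\gamma_k\le2\tE[WG]+2\tau/\beta .
\]
The breaker is run with probability $1/e$. Writing $\E_k$ for the conditional expectation in episode $k$, we have $\tE[WG]\le e\,\E_kY_k$. Likewise, Lemma~\ref{lem:breaker}(b) gives $\tau\le T^{-2}+2e\beta\,\E_kY_k$. Therefore $\gamma_k\le6e\,\E_kY_k+T^{-2}$.

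Averaging over $k$ yields $\E[\gamma\mathbf 1_{\mathcal E}]\le18DL/T$. By Markov's inequality, $\gamma\le180DL/T$ on $\mathcal E$, outside an event of probability $0.1$. The choice of $T$ now gives \eqref{eq:gamma}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stock}]
By \eqref{eq:bellman}, a plan uses $x$ only if $p_t(x)\le H$, that is, only if $I_t(x)\ge2I_1(x)$. The cap on payments then gives $\ip{p_t}{\xi_t}\le4HL\le\alpha/2$, so $\xi_t\le I_t/2$. By induction $I_t\ge I_1$ for all $t$. At $t=T+1$ this is the first claim.

Put $y_x=p_t(x)(u_t(x)-\xi_t(x))/\alpha\ge-1/2$. Then $I_{t+1}(x)=I_t(x)(1+y_x)$, and
\[
\sum_xy_x^2\le\frac{H^2+(4HL)^2}{\alpha^2}\le\frac\epsilon\alpha .
\]
Apply $y\le\ln(1+y)+y^2$ and sum over $x$ and $t$. Since $I_{T+1}(x)/I_1(x)\le1+T\le e^L$, we obtain $\sum_t\ip{p_t}{u_t-\xi_t}\le\alpha DL+\epsilon T\le2\epsilon T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reward}]
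For $x\in X$ and $Q\in\cM$,
\[
\sum_y\big(\sqrt{P(y|x)}-\sqrt{Q(y|x)}\big)^2\le d(x):=\frac{\beta}{16n(x)}\le\frac1{16H}.
\]
Let $\Var_x$ denote variance under $P(\cdot|x)$. For $f:S\to[0,H]$,
\begin{equation}\label{eq:hell}
|(P-Q)f(x)|\le\min\Big\{H\sqrt{d(x)},\ 2\sqrt{d(x)\Var_xf}+Hd(x)\Big\}.
\end{equation}
The first bound holds because the total variation distance is at most $\sqrt{d(x)}$. For the second, center $f$ at $Pf(x)$, write $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$, and use Cauchy--Schwarz.

Every admissible plan that uses only $X$ has $\sum_xw(x)/n(x)\le2\gamma$. Let $\mu^*$ and $w^*$ belong to the plan with kernel $P$ that follows $\pi^*$, but stops instead of using a pair outside $X$. This plan is admissible, as is $(\pi^*,P)$. By the definition of $\gamma$, it stops with probability at most $2n_0\gamma\le2\epsilon/H$. Hence
\begin{equation}\label{eq:star}
\ip r{w^*}\ge V^*-2\epsilon .
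\end{equation}

In Steps 1 and 2 we fix a non-idle round and one of its $J$ plans, and omit the indices $t,j$. Put
\[
g_h=(P-Q)v_{h+1},\qquad\tilde g_h=(P-Q)\tilde v_{h+1}.
\]

\emph{Step 1: comparison with the optimum.}
Let $\Delta_h(s,a)=v_h(s)-Pv_{h+1}(s,a)$. Telescoping and $v\ge0$ give $\ip{\mu^*}\Delta\le v_0(s_0)$. Equation \eqref{eq:bellman} gives $\Delta\ge r-p'-g$ on $X$. Since $w^*\in\cK$, we have $\ip p{w^*}\le\ip pu\le H$ and $\ip{\lambda\cdot c}{w^*}\le\lambda\cdot\bar C\le H$. With \eqref{eq:dual}, it follows that
\begin{equation}\label{eq:comp}
\tilde v_0(s_0)+\ip pu\ge\ip r{w^*}-\ip{\mu^*}g .
\end{equation}

The negative part of $\Delta$ is at most $p'+|g|$. Its positive part therefore satisfies $\ip{\mu^*}{\Delta_+}\le3H+\ip{\mu^*}{|g|}$. Put $\Sigma=\sum_{h,x}\mu^*_h(x)\Var_xv_{h+1}$, and split
\[
\Var_xv_{h+1}=\big[Pv_{h+1}^2(x)-v_h(s)^2\big]+\big[v_h(s)^2-(Pv_{h+1}(x))^2\big].
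\]
Summed against $\mu^*$, the first bracket telescopes to at most $H^2$. The second bracket is at most $2H\Delta_+$. By \eqref{eq:hell} and $d\le1/(16H)$, we have $|g_h(x)|\le\Var_xv_{h+1}/(4H)+1/2$. Thus $\Sigma\le8H^2+\Sigma/2$. Squaring \eqref{eq:hell} as well, we record
\begin{equation}\label{eq:var}
\Sigma\le16H^2,\qquad Hg_h(x)^2\le\Var_xv_{h+1}+H .
\end{equation}

\emph{Step 2: the executed policy.}
Under the plan, the expected remaining payment from any state is at most $H$, because $\tilde v\ge0$. Each single payment is also at most $H$. Apply Markov's inequality at the successive crossings of multiples of $3H$. It shows that the total payment exceeds $3HL$ with probability at most $2^{-L}$ under the plan.

The cap on payments multiplies the density $W$ of Lemma~\ref{lem:breaker} by an indicator. This preserves $\tE W^2\le1$ and, by Cauchy--Schwarz, removes mass at most $2^{-L/2}\le1/T$. So \eqref{eq:chi} holds for the capped breaker with its own tripping probability $\tau$. Parts (a) and (b) of that lemma give
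\[
\tau\le T^{-2}+2e\beta\sum_x\frac{w(x)}{n(x)}+T^{-1}\le\frac{12\epsilon}{H^2}.
\]

Let $F$ be the sum of $\tilde g_h(x_h)$ over live steps. Telescope the evaluation equation of $\tilde v$ along the true trajectory. A trip forfeits at most $H$, so
\[
\E\ip{r-p}\xi\ge\tilde v_0(s_0)+\E F-H\tau .
\]
By \eqref{eq:hell} and Cauchy--Schwarz, $F^2\le H^3\sum_x\xi(x)d(x)$. Hence $|F|\le H^{3/2}$ and $\tE F^2\le H^3\beta\gamma\le H\epsilon$. Treating the tripped trajectories separately and using \eqref{eq:chi},
\[
\E F\ge\tE F-\sqrt{2\tau H\epsilon}-\tau H^{3/2}.
\]
Since $\tE F=\ip\mu{\tilde g}$, we conclude that
\begin{equation}\label{eq:exec}
\E\ip{r-p}\xi\ge\tilde v_0(s_0)+\ip\mu{\tilde g}-O(\epsilon).
\end{equation}

\emph{Step 3: one round.}
Let $\bar g_t$ be the average of $g$ over the $J$ plans of round $t$. For each plan, $\ip{\Gamma(Q)}{P-Q}=\ip{\rho_t}g-\ip\mu{\tilde g}$. Averaging \eqref{eq:comp} and \eqref{eq:exec}, and applying \eqref{eq:forecast} with $P'=P$, gives
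\begin{equation}\label{eq:round}
\E_t\big[\ip r{\xi_t}+\ip{p_t}{u_t-\xi_t}\big]\ge\ip r{w^*}-\ip{\mu^*-\rho_t}{\bar g_t}-O(\epsilon).
\end{equation}
In an idle round, put $\bar g_t=z_t=0$. Then \eqref{eq:round} still holds, because its left side equals $H$.

\emph{Step 4: the weights.}
Fix $h$ and $x\in X$, and omit them from the notation. We have $|z_t|\le\eta H^2\le1/2$. The function $\Phi(\rho)=\mu^*\ln\rho-\rho$ decreases on $[1,\infty)$, so clipping at $1$ cannot lower it. Therefore
\[
\Phi(\rho_{t+1})-\Phi(\rho_t)\ge(\mu^*-\rho_t)z_t-\mu^*z_t^2 .
\]
Since $\Phi(\rho_{T+1})\le0$,
\begin{equation}\label{eq:prod}
\sum_t(\mu^*-\rho_t)z_t\le\mu^*L+e^{-L}+\mu^*\sum_tz_t^2 .
\end{equation}

The entries read in a non-idle round are independent samples of $P(\cdot|x)$, independent of the past. Their number has mean $m=n(x)/T$ and second moment at most $Hm$. By Jensen's inequality and \eqref{eq:var},
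\[
\E_tz_t=\eta m\,\bar g_t,\qquad\E_tz_t^2\le\frac{\eta^2m}{J}\sum_j\big(2\Var_xv^j_{h+1}+H\big).
\]
Divide \eqref{eq:prod} by $\eta m$, take expectations, and sum over $h$ and $x$. With \eqref{eq:var} and \eqref{eq:gamma}, this yields
\[
\E\sum_t\ip{\mu^*-\rho_t}{\bar g_t}\le\frac T\eta\big(2\gamma L+DHe^{-L}\big)+33\eta H^2T=O(\epsilon T).
\]
Sum \eqref{eq:round} over $t$, and use this bound, Lemma~\ref{lem:stock} and \eqref{eq:star}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Let $f(x,k)=\frac1T\sum_t\E_t\mathbf 1\{\xi_t(x)\ge k\}$. This is the probability that the unthinned mixture makes at least $k$ live visits to $x$. Fix $(x,k)$ and $a>0$. Any indicator $Y$ satisfies $\E_te^{-aY}\le\exp(-\frac a{1+a}\E_tY)$. The resulting supermartingale shows that, with probability at least $1-e^{-L}$,
\[
f\le(1+a)\hat f+(1+1/a)L/T .
\]
For each possible value $T\hat f=j\ge1$, use $a=\sqrt{L/j}$. For $j=0$, let $a\to\infty$. A union bound gives $\sqrt f\le\hat f^{1/2}+\sqrt{L/T}$ for all $x$ and $1\le k\le H$, with the stated probability. On this event,
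\[
\vartheta f\le\hat f,\qquad1-\vartheta\le2\sqrt{L/(Tf)} .
\]

The thinned mixture makes a $k$th live visit to $x$ with probability at most $\vartheta(x,k)f(x,k)\le\hat f(x,k)$. Summing over $k$ proves the bound on the counts.

Now let $\xi$ be the counts of a fresh unthinned trajectory, and put $f(x,0)=1$. The same $U$ is used at every step, and $f$ is nonincreasing in $k$. The trajectory is therefore cut with conditional probability at most $2Z\sqrt{L/T}$, where
\[
Z=\max_xf(x,\xi(x))^{-1/2}.
\]
Since $f(x,\cdot)$ is the tail function of $\xi(x)$, we have $\Prob(f(x,\xi(x))\le z)\le z$. Hence $\Prob(Z\ge y)\le D/y^2$ and $\E Z\le2\sqrt D$. A cut loses at most $H$, which proves the bound on the value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
\emph{Feasibility.} In one trial, Lemma~\ref{lem:box} gives $\Prob(\mathcal E^c)\le2|S|DHTe^{-L}$. Each episode of the trial runs a mixture of throttled breakers of admissible plans, possibly stopped earlier. On $\mathcal E$ it is feasible, by Lemma~\ref{lem:breaker}(a).

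Let $\mathcal G$ be the event of Lemma~\ref{lem:thin}. On $\mathcal G$, Lemma~\ref{lem:stock} bounds the expected live counts of the ideal output by $\frac1T\sum_tu_t\in\cK$. The real output is either this policy or the one that stops at once, so it is feasible.

\emph{Aborting is unlikely.} For $Z\in[0,1]$ we have $\E e^Z\le e^{2\E Z}$ and $\E e^{-Z}\le e^{-\E Z/2}$. We apply these bounds conditionally to $Z=\xi(x)/H$. Let $\bar n(x)$ be the sum of the expected live counts of the $T$ exploration policies. Each of the following statements fails with probability at most $e^{-L}$:
\begin{itemize}
\item $n(x)\le2\bar n(x)+HL$;
\item the reserve phase makes at least $5\bar n(x)-HL$ live visits to $x$;
\item if $x\in X$, pricing reads at most $2n(x)$ entries of its queue.
\end{itemize}
The last is Chernoff's bound for a binomial variable of mean $n(x)$. Since $HL\le n(x)/64$ on $X$, these statements together imply that no queue runs out. Pricing uses at most $eT$ episodes in expectation, so it exceeds $30T$ with probability less than $0.1$.

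\emph{Value.} Condition on an exploration outcome satisfying $\mathcal E$ and \eqref{eq:gamma}. Let $V$ be the value of the ideal output. On $\mathcal G$, feasibility and Lemma~\ref{lem:thin} give
\[
0\le V^*-V\le V^*-\frac1T\sum_t\E_t\ip r{\xi_t}+\epsilon .
\]
The right side is always at least $-H$. Lemma~\ref{lem:reward} therefore yields
\[
\E[(V^*-V)\mathbf 1_{\mathcal G}]\le O(\epsilon)+H\Prob(\mathcal G^c)=O(\epsilon).
\]
By Markov's inequality, $V\ge V^*-O(\epsilon)$ on $\mathcal G$, outside an event of probability $0.1$. Adding the failure probabilities of Lemma~\ref{lem:cover} and of aborting, a real trial returns an $O(\epsilon)$-optimal policy with probability at least $1/2$.

\emph{Selection.} At least one of the $\lceil\log_2(2/\delta)\rceil$ independent trials succeeds with probability at least $1-\delta/2$. By Hoeffding's inequality, each evaluation is accurate to within $\epsilon$ except with probability $2e^{-L}$. In one trial, the probability that $\mathcal E$, $\mathcal G$ or the evaluation fails is at most $6(DHT)^2e^{-L}\le\delta^4/600$. Summed over the trials, this is at most $\delta/2$.

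Outside these events, every episode is feasible and the selected policy is $O(\epsilon)$-optimal. It is played after at most $42T\lceil\log_2(2/\delta)\rceil$ episodes. Dividing $\epsilon$ by an absolute constant completes the proof.
\end{proof}

\subsection{Detailed Proof of Theorem~\ref{thm:nofloor}}

For $\lambda\in\mathbb R^N_+$, put $m_\lambda(s)=\min_a\lambda\cdot c(s,a)$.

\paragraph{Case 1: some $m_\lambda$ is not constant.}
Let $s_0$ minimize $m_\lambda$, and choose $s'$ with $m_\lambda(s')>m_\lambda(s_0)$. Add one action that copies, at each state, the cost of an action attaining $m_\lambda$. Let $a^1,a^2$ be the two copies at $s_0$, and take $r=0$ and $\bar C=Hc(s_0,a^1)$.

For $j=1,2$, define $P^j$ as follows. All states other than $s_0$ are absorbing. Action $a^j$ remains at $s_0$. Every other action at $s_0$ moves to $s'$ with probability $t>0$ and otherwise remains.

Under $P^j$, always playing $a^j$ is feasible. A feasible policy has $\lambda\cdot C^\pi\le Hm_\lambda(s_0)$, so it never visits $s'$ and must begin with $a^j$ almost surely. No policy is therefore feasible for both kernels. With at most $M$ queries, the two transcripts can be coupled to agree with probability at least $1-Mt$. For $t<1/(2M)$, the two success probabilities sum to less than $3/2$.

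\paragraph{Case 2: every $m_\lambda$ is constant.}
The polyhedra $\operatorname{conv}\{c(s,a):a\in A\}+\mathbb R_+^N$ have the same support function, so they all equal one polyhedron $\mathcal U$. Each vertex of $\mathcal U$ belongs to every menu. A unique vertex would be a floor. Hence $\mathcal U$ has at least two vertices, and so it has a bounded edge $[u,u']$. Choose $\lambda$ whose set of minimizers on $\mathcal U$ is this edge. Since the edge is bounded, all coordinates of $\lambda$ are positive.

Choose states $s_0\ne s'$. Give reward $1$ to an action of cost $u$ at $s_0$ and to an action of cost $u'$ at $s'$, and reward $0$ elsewhere. Under $P_t$, every transition leads to $s_0$ with probability $t$ and to $s'$ otherwise. Take
\[
\bar C=\tfrac{H+1}2u+\tfrac{H-1}2u',\qquad|t-\tfrac12|\le\tfrac1{10H^2}.
\]
Consider the policy that takes the rewarded action, except that at each step $h\ge1$ it switches between $u$ and $u'$ with total probability $|t-1/2|$, so that the two are equally likely. It is feasible, and it shows that $V^*\ge H-1/10$.

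Let $\pi$ be feasible for some such $t$. Since $\lambda\cdot C^\pi\ge\lambda\cdot\bar C$ and $\lambda>0$, we have $C^\pi=\bar C$, and every cost incurred lies on the edge. Write the cost at step $h$ as $u'+\varphi_h(u-u')$ with $\varphi_h\in[0,1]$, and put $\Psi=\sum_h\varphi_h$. Feasibility under $P_t$ is the equation $\E^{P_t}\Psi=(H+1)/2$. Its left side is a polynomial in $t$.

Suppose that this polynomial is constant. Let $R$ be the total reward and $Y$ the number of visits to $s_0$, so that $|Y-\Psi|\le H-R$. Let $Z$ be the derivative of the trajectory's log-likelihood at $t=1/2$, so that $|Z|\le2(H-1)$. Differentiating $\E^{P_t}(Y-\Psi)$ at $1/2$ gives
\[
H-1=\E^{P_{1/2}}[(Y-\Psi)Z]\le2(H-1)\,\E^{P_{1/2}}(H-R).
\]
Thus $V^\pi\le H-1/2$ under $P_{1/2}$. Changing $t$ changes the value by at most $H^2|t-1/2|\le1/10$. So $\pi$ is not $1/4$-optimal anywhere in the interval.

Consequently, each policy is both feasible and $1/4$-optimal for only finitely many $t$ in the interval. Run the algorithm under $P_{1/2}$. By Fubini's theorem, for almost every $t$, its output is correct for $P_t$ with probability zero. Its law under $P_t$ is absolutely continuous with respect to its law under $P_{1/2}$. For almost every $t$, it therefore succeeds under $P_t$ with probability zero.\hfill$\Box$

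\end{document}
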